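# Strong and Almost Everywhere Convergence Theorem for Equilibrium Problems and Nonspreading Mappings in $L^q$, $1\le q<\infty$, under Order Preservation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We introduce a Halpern-type method that averages indicator functions of subgraphs and returns pointwise quantiles. It applies to finitely many order-preserving nonspreading or nonexpansive self-mappings of a closed sublattice of $L^q$, $1\le q<\infty$, with a common fixed point. For regular weights such as $1/n$, all but countably many of the quantile sequences converge to common fixed points, strongly and almost everywhere, and a sharp maximal inequality holds. In $L^1$, where the usual Halpern iteration can fail and the solution set need not be convex, the medians converge to the common fixed point nearest to the anchor whenever that point is unique. The result covers equilibrium problems whose bifunctions satisfy a lattice form of monotonicity.

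## 1. Introduction

Let $C$ be a closed convex subset of a real Hilbert space and let $F:C\times C\to\mathbb R$. The equilibrium problem asks for a point $x\in C$ with

$$F(x,y)\ge 0\quad\forall y\in C. \tag{1.1}$$

We write $EP(F)$ for its solution set and $\operatorname{Fix}(S)$ for the fixed point set of a mapping $S$. We call a self-mapping $S$ of a subset of a normed space *nonspreading* if

$$2\|Sx-Sy\|^2\le\|Sx-y\|^2+\|x-Sy\|^2\quad\forall x,y. \tag{1.2}$$

In a Hilbert space this is the class of Kohsaka and Takahashi [1]. In other spaces it is the metric version of their notion; see [2, 3]. Such mappings may be discontinuous.

Halpern [4] proposed the iteration

$$x_{n+1}=\alpha_nu+(1-\alpha_n)Sx_n. \tag{1.3}$$

For nonexpansive $S$ in a Hilbert space and weights such as $1/n$, Wittmann [5] proved strong convergence to the fixed point nearest to $u$. Building on S. Takahashi and W. Takahashi [6], Plubtieng and Chornphrom [7] considered

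$$x_{n+1}=\beta_nx_n+(1-\beta_n)S[\alpha_nu+(1-\alpha_n)T_{r_n}x_n], \tag{1.4}$$

where $S$ is nonspreading and $T_r$ is the resolvent of $F$. Their theorem asserts strong convergence to the point of $\operatorname{Fix}(S)\cap EP(F)$ nearest to $u$.

In obstacle problems and conservation laws the unknown is a function and the mappings preserve order. Two questions then arise.

The first is whether the nearest common solution can be found in $L^1$. This space is natural because order-preserving mappings that conserve the integral are nonexpansive in it [8]. The Banach space theorems of Reich [9] and of Shioji and Takahashi [10] require a smooth norm. In $L^1$, both (1.3) and (1.4) can stay at a positive distance from all solutions (Example 3.6).

The second is whether convergence can be made pointwise. Akcoglu [11] proved almost everywhere convergence of the Cesàro means of positive linear contractions of $L^q$, $1<q<\infty$. This fails for $q=1$ (Chacon [12]), and it fails for nonlinear order-preserving nonexpansive mappings (Krengel [13]). Lin and Wittmann [14] and Wittmann [15] obtained almost everywhere convergence of recursively defined averages of one mapping. Their hypotheses include positive homogeneity and contractivity conditions in both $L^1$ and $L^\infty$.

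In this paper we treat both questions by one method, suggested by the form of (1.2). Let $\chi_x$ be the indicator of the subgraph of a function $x$ on $\Omega$. Then

$$\|x-y\|_{L^1(\Omega)}=\|\chi_x-\chi_y\|^2_{L^2(\Omega\times\mathbb R)}.$$

A resolvent $S$ of an accretive operator in $L^1$ satisfies $2\|Sx-Sy\|\le\|Sx-y\|+\|x-Sy\|$. Acting on subgraphs, it is therefore nonspreading for a Hilbert distance. This leads us to form Halpern's convex combinations among the functions $\chi_x$, and to recover an approximate solution as a pointwise quantile.

For order-preserving mappings with a common fixed point and regular weights, we show that all but countably many quantile sequences converge strongly and almost everywhere, for every $1\le q<\infty$ (Theorem 3.1). No continuity, homogeneity, commutativity or convexity is assumed. For $q=1$ the medians converge to the nearest solution if it is unique (Corollary 3.2). For $q>1$ and a convex domain, the means of the exact iteration always converge (Corollary 3.3). Corollary 3.4 treats the problem of [7]. Order preservation is an additional hypothesis compared with [7], and for $q>1$ we do not claim that the limit is the metric projection.

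Several tools are borrowed. Averaging subgraphs and sorting the result is the mechanism of Brenier's work on conservation laws [16, 17], and a similar convexification is used in submodular minimization [18]. Step 1 of our proof adapts Garsia's proof of Hopf's maximal lemma [19]. Nonlinear forms of that lemma appear in [14, 15], which are the closest earlier results known to us. Passing to subgraphs supplies the homogeneity and the $L^\infty$ estimate that those papers assume. For best approximation from lattices of functions, see [20].

## 2. Preliminaries

Let $(\Omega,m)$ be a nonzero $\sigma$-finite measure space, let $1\le q<\infty$, and let $\|\cdot\|$ be the norm of the real space $L^q$. A *sublattice* is a nonempty subset closed under $\vee$ and $\wedge$. It need not be convex.

A sequence $\{x_n\}$ *converges in order* if it converges almost everywhere and $\sup_n|x_n|\in L^q$. This implies strong convergence. Every monotone norm-bounded sequence converges in order. Since $a^q+b^q\le(a+b)^q$ for $a,b\ge0$,

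$$\|y-x\|^q\le\|y\|^q-\|x\|^q\quad\text{whenever }0\le x\le y. \tag{2.1}$$

Let $C\subset L^q$ be a closed sublattice, and let $S_1,\dots,S_N:C\to C$ have a nonempty common fixed point set $K$. We use the following conditions, for each $i$:

- **(B1)** $x\le y$ implies $S_ix\le S_iy$;
- **(B2)** $\|S_ix-p\|\le\|x-p\|$ for all $x\in C$ and $p\in K$;
- **(B3)** if $x_k\to x$ and $S_ix_k\to x$ strongly, then $S_ix=x$.

**Lemma 2.1.** *Nonspreading mappings and nonexpansive mappings satisfy (B2) and (B3). Under (B1)–(B3), $K$ is a closed sublattice and*

$$\|(S_ix-p)^+\|\le\|(x-p)^+\|\quad\forall x\in C,\ p\in K. \tag{2.2}$$

*Proof.* The nonexpansive case is clear. Taking $y=p$ in (1.2) gives (B2). Applying (1.2) to $x_k$ and $x$ and passing to the limit gives $2\|x-Sx\|^2\le\|x-Sx\|^2$, which proves (B3).

The set $K$ is closed by (B3). For $p,p'\in K$ we have $S_i(p\vee p')\ge p\vee p'\ge p$, so (B2) and (2.1) force $S_i(p\vee p')=p\vee p'$. The same argument applies to $p\wedge p'$. Finally, $0\le(S_ix-p)^+\le S_i(x\vee p)-p$, and (B2) gives (2.2). $\square$

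Assume (B1)–(B3) from now on. For $x\in C$, put $\chi_x(\omega,t)=1$ if $t<x(\omega)$, and $\chi_x(\omega,t)=0$ otherwise. Relations between functions on $\Omega\times\mathbb R$ are understood almost everywhere.

A *stack* is a finite, possibly empty, sum $X=\sum_jc_j\chi_{x_j}$ with $c_j>0$ and $x_j\in C$. Its *mass* is $|X|=\sum_jc_j=\lim_{t\to-\infty}X(\omega,t)$. For $0\le s<|X|$, its *quantile* is

$$X[s]=\bigvee\Big\{\bigwedge_{j\in I}x_j:\ \sum_{j\in I}c_j>s\Big\}\in C.$$

This function depends only on $X$ and $s$, because

$$X(\omega,t)>s\iff t<X[s](\omega). \tag{2.3}$$

If $|X|=1$, then $X[1/2]$ is a pointwise weighted median of the $x_j$. In general, $s\mapsto X[s]$ is a nonincreasing right-continuous step function, and $X=\int_0^{|X|}\chi_{X[s]}\,ds$.

An order-preserving mapping $S:C\to C$ acts on stacks by

$$\widehat SX=\int_0^{|X|}\chi_{S(X[s])}\,ds.$$

The integral is a finite sum. Since $S$ preserves order, $\widehat SX$ is a stack of the same mass with $(\widehat SX)[s]=S(X[s])$. Fix $\lambda_1,\dots,\lambda_N>0$ with sum one, and put

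$$\mathcal T=\sum_{i=1}^N\lambda_i\widehat S_i .$$

For $p\in K$, let $\mu_p$ be the measure on $\Omega\times\mathbb R$ with density $q(t-p(\omega))^{q-1}$ on $\{t>p(\omega)\}$ and density zero elsewhere. Then

$$\int\chi_x\,d\mu_p=\|(x-p)^+\|^q. \tag{2.4}$$

In particular, every stack is $\mu_p$-integrable.

**Lemma 2.2.** *Let $X$ and $Y$ be stacks.*

1. *If $X\le b+\gamma Y$ with $b\ge0$ and $\gamma>0$, then $\widehat S_iX\le b+\gamma\widehat S_iY$. Hence $\mathcal TX\le b+\gamma\mathcal TY$.*
2. *Let $p\in K$, and let $\psi:[0,\infty)\to[0,\infty)$ be convex, nondecreasing and Lipschitz with $\psi(0)=0$. Then $\int\psi(\widehat S_iX)\,d\mu_p\le\int\psi(X)\,d\mu_p$. The same holds with $\mathcal T$ in place of $\widehat S_i$.*

*Proof.* (1) Let $b\le s<|X|$ and $k=(s-b)/\gamma$. Then $k<|Y|$ and $X[s]\le Y[k]$. By (B1) and (2.3),

$$\{\widehat S_iX>s\}\subset\{b+\gamma\widehat S_iY>s\}.$$

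For all other $s$ this inclusion is trivial. Letting $s$ run through the rationals proves (1).

(2) By (2.2)–(2.4), $\mu_p\{\widehat S_iX>s\}\le\mu_p\{X>s\}$ for all $s\ge0$. Integrate this against $\psi'(s)\,ds$. The assertion for $\mathcal T$ follows by convexity. $\square$

We next describe the limits. Fix $u\in C$. For $0<s<1$ and $v\in K$, consider the conditions

$$s\,\|(v-p)^+\|^q\le\|(v\wedge u-p)^+\|^q\quad\forall p\in K, \tag{$U_s$}$$

$$(1-s)\,\|(p-v)^+\|^q\le\|(p-v\vee u)^+\|^q\quad\forall p\in K. \tag{$L_s$}$$

Here and below, lattice operations are performed before subtraction. Let $Q_s$ be the set of $v\in K$ that satisfy both conditions. It depends on the mappings only through $K$.

**Lemma 2.3.**

1. *Let $0<b<c<1$. If $z\in K$ satisfies $(U_c)$ and $y\in K$ satisfies $(L_b)$, then $z\le y$.*
2. *If $q=1$, then $Q_s$ is the set of minimizers over $K$ of*
$$\Phi_s(x)=s\|(x-u)^+\|+(1-s)\|(u-x)^+\|.$$
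*In particular, $Q_{1/2}$ is the set of points of $K$ nearest to $u$.*

*Proof.* (1) Put $a=(z\wedge u-y)^+$ and $a'=(z-y\vee u)^+$. Pointwise, $a+a'=(z-y)^+$. Take $p=y$ in $(U_c)$ and $p=z$ in $(L_b)$, and add. This gives

$$(1+c-b)\|(z-y)^+\|^q\le\|a\|^q+\|a'\|^q\le\|(z-y)^+\|^q,$$

so $(z-y)^+=0$.

(2) The integrand of $\Phi_s$ has derivative $s-\chi_u(\omega,t)$ with respect to $t\ne u(\omega)$. Hence $(U_s)$ says that $\Phi_s(v\vee p)\le\Phi_s(p)$, and $(L_s)$ says that $\Phi_s(v\wedge p)\le\Phi_s(p)$. Also,

$$\Phi_s(v\vee p)+\Phi_s(v\wedge p)=\Phi_s(v)+\Phi_s(p).$$

Thus the two conditions imply $\Phi_s(v)\le\Phi_s(p)$. Conversely, if $v$ is a minimizer, this identity gives both conditions, because $v\vee p$ and $v\wedge p$ belong to $K$. $\square$

**Lemma 2.4** (see [21]). *Suppose that $0\le\delta_n\le(1-\alpha_n)\delta_{n-1}+\varepsilon_n$, where $\alpha_n\in(0,1)$ for large $n$, $\sum_n\alpha_n=\infty$ and $\varepsilon_n/\alpha_n\to0$. Then $\delta_n\to0$.*

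For the equilibrium problem we impose the usual conditions:

- **(A1)** $F(x,x)=0$;
- **(A2)** $F(x,y)+F(y,x)\le0$;
- **(A3)** $\limsup_{t\downarrow0}F(tz+(1-t)x,y)\le F(x,y)$;
- **(A4)** $F(x,\cdot)$ is convex and lower semicontinuous.

**Lemma 2.5** (see [22, 23]). *Let $C$ be a nonempty closed convex subset of a Hilbert space, let $F$ satisfy (A1)–(A4), and let $r>0$. For each $x$ there is exactly one $z=T_rx\in C$ such that*

$$F(z,y)+\tfrac1r\langle y-z,z-x\rangle\ge0\quad\forall y\in C. \tag{2.5}$$

*The mapping $T_r$ is firmly nonexpansive, and $\operatorname{Fix}(T_r)=EP(F)$.*

Condition (A2) is the case $h=x-y$ of the inequality

$$F(x,x-h)+F(y,y+h)\le0\quad\forall x,y\in C. \tag{2.6}$$

We use either of two lattice forms of it. They are the bifunction versions of $T$-monotonicity and of complete accretivity [24], respectively.

- **(A5)** $q=2$, $C$ is a closed convex sublattice of $L^2$, and (2.6) holds for $h=(x-y)^+$.
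- **(A6)** $1\le q<\infty$, $C$ is an order interval with endpoints in $L^2\cap L^q$, and (2.6) holds for $h=(x-y-a)^+\wedge\varepsilon$, for all constants $a,\varepsilon>0$.

**Lemma 2.6.** *Assume (A1)–(A4) in $L^2$, together with (A5) or (A6). Then $T_r:C\to C$ is order-preserving and nonexpansive in $L^q$.*

*Proof.* Let $z=T_rx$, $z'=T_rx'$ and $d=z-z'$, and form $h$ from the pair $z,z'$. Test the two inequalities (2.5) with $z-h$ and $z'+h$, and add. By (2.6),

$$\langle h,d\rangle\le\langle h,x-x'\rangle.$$

Under (A5), this shows that $x\le x'$ implies $d^+=0$. Nonexpansiveness is part of Lemma 2.5.

Under (A6), divide by $\varepsilon$ and let $\varepsilon\downarrow0$. Since $\{d>a\}$ has finite measure, we get $\int_{\{d>a\}}d\le\int_{\{d>a\}}(x-x')$. Therefore

$$\int(d-a)^+\,dm\le\int(x-x'-a)^+\,dm.$$

Let $a\downarrow0$ if $q=1$, and integrate against $q(q-1)a^{q-2}\,da$ if $q>1$. The result is $\|d^+\|^q\le\|(x-x')^+\|^q$. This proves order preservation. Adding the same inequality with $x$ and $x'$ exchanged proves nonexpansiveness. $\square$

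Obstacle problems provide examples. Let $F(x,y)=\langle x-Px-g,y-x\rangle$, where $g\in L^2$ and $P$ is a positive linear contraction of $L^2$. With $d=x-y$, the left side of (2.6) equals $\langle Pd-d,h\rangle$, which is nonpositive for $h=d^+$. If $P$ also contracts $L^1$ and $L^\infty$, then $Pd\le\tau+P(d-\tau)^+$, so $\int_{\{d>\tau\}}(Pd-d)\le0$ for every $\tau>0$. Integrating over $\tau\in[a,a+\varepsilon]$ gives the inequality required in (A6).

## 3. Main Result

We first prove the convergence theorem for a finite family. We then specialize it to $L^1$ and to equilibrium problems.

**Theorem 3.1.** *Let $1\le q<\infty$, and let $C$ be a closed sublattice of $L^q$. Let $S_1,\dots,S_N:C\to C$ have a nonempty common fixed point set $K$ and satisfy (B1)–(B3). These conditions hold, in particular, if each $S_i$ is order-preserving and is nonspreading or nonexpansive.*

*Let $u\in C$, let $\lambda_i>0$ have sum one, and let $\{X_n\}$ be stacks of mass one with $X_1=\chi_u$ and*

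$$X_n=\alpha_n\chi_u+(1-\alpha_n)\sum_{i=1}^N\lambda_i\widehat S_iX_{n-1}+e_n,\qquad n\ge2. \tag{3.1}$$

*Assume that the errors satisfy $\|e_n\|_\infty/\alpha_n\to0$ and that*

$$\alpha_n\in(0,1],\qquad\alpha_1=1,\qquad\alpha_n\to0,\qquad\frac1{\alpha_n}\le1+\frac1{\alpha_{n-1}}. \tag{3.2}$$

*Then the following hold.*

1. *For every $s\in(0,1)$, the set $Q_s\subset K$ has a least element $p_s^-$ and a greatest element $p_s^+$. They coincide for all but countably many $s$.*
2. *For every $s\in(0,1)$, we have $\sup_n|X_n[s]|\in L^q$ and*
$$p_s^-\le\liminf_nX_n[s]\le\limsup_nX_n[s]\le p_s^+\quad\text{a.e.} \tag{3.3}$$
*Thus, whenever $Q_s$ is a single point, $X_n[s]$ converges to it strongly and almost everywhere.*
3. *If all $e_n$ vanish, then for every $p\in K$ and $s\in(0,1)$,*
$$\Big\|\sup_n(X_n[s]-p)^+\Big\|^q\le\frac{\|(u-p)^+\|^q}{s},\qquad\Big\|\sup_n(p-X_n[s])^+\Big\|^q\le\frac{\|(p-u)^+\|^q}{1-s}. \tag{3.4}$$

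Condition (3.2) holds for $\alpha_n=n^{-\theta}$ with $0<\theta\le1$.

*Proof.* Write $\overline x_s=\limsup_nX_n[s]$ and $\underline x_s=\liminf_nX_n[s]$. The proof has four steps.

**Step 1.** *Construction of a barrier.* Fix $c\in(0,1)$ and define

$$M_0=0,\qquad M_j=(\chi_u+\mathcal TM_{j-1}-c)^+ . \tag{3.5}$$

If $Y$ is a stack with $|Y|>c$, then $(Y-c)^+=\int_c^{|Y|}\chi_{Y[s]}\,ds$. Hence $M_j$ is a stack of mass $j(1-c)$. By Lemma 2.2(1) and induction, $M_{j-1}\le M_j$.

Let $k\ge0$ be real, let $j(1-c)>k$, and let $p\in K$. Put $\psi(\tau)=(\tau-k)^+$. On $\{M_j\le k\}$ we have $\psi(M_j)=0$. On $\{M_j>k\}$ we have

$$\psi(M_j)-\psi(\mathcal TM_{j-1})\le M_j-\mathcal TM_{j-1}=\chi_u-c.$$

Therefore Lemma 2.2(2) gives

$$\begin{aligned}0&\le\int[\psi(M_j)-\psi(M_{j-1})]\,d\mu_p\\&\le\int[\psi(M_j)-\psi(\mathcal TM_{j-1})]\,d\mu_p\le\int_{\{M_j>k\}}(\chi_u-c)\,d\mu_p .\end{aligned}$$

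By (2.3) and (2.4), this says that $w=M_j[k]$ satisfies

$$c\,\|(w-p)^+\|^q\le\|(w\wedge u-p)^+\|^q\le\|(u-p)^+\|^q\quad\forall p\in K. \tag{3.6}$$

The functions $M_j[k]$ increase with $j$, and (3.6) shows that they are bounded in norm. They therefore converge in order to some $w_k\in C$, which also satisfies (3.6). The family $w_k$ is nonincreasing in $k$.

**Step 2.** *Comparison with the iteration.* Put $\delta_1=0$ and $\delta_n=(1-\alpha_n)\delta_{n-1}+\|e_n\|_\infty$. Condition (3.2) implies $\alpha_n\ge1/n$, so $\delta_n\to0$ by Lemma 2.4. We claim that

$$X_n\le c+\delta_n+\alpha_nM_n. \tag{3.7}$$

This is clear for $n=1$. Suppose that it holds for $n-1$. By (3.2), $(1-\alpha_n)\alpha_{n-1}\le\alpha_n$. Using Lemma 2.2(1) and $\mathcal TM_{n-1}\ge0$, we obtain

$$\begin{aligned}X_n&\le\alpha_n\chi_u+(1-\alpha_n)(c+\delta_{n-1}+\alpha_{n-1}\mathcal TM_{n-1})+\|e_n\|_\infty\\&\le c+\delta_n+\alpha_n(\chi_u-c+\mathcal TM_{n-1})\le c+\delta_n+\alpha_nM_n .\end{aligned}$$

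This proves (3.7). By (2.3), it follows that

$$X_n[s]\le w_k\quad\text{whenever }c+\delta_n+k\alpha_n\le s<1. \tag{3.8}$$

Consequently, for $s>c$, we have $\sup_nX_n[s]\in L^q$ and $\overline x_s\le w_k$ for every $k$. If all $e_n$ vanish, then (3.8) with $c=s$ and $k=0$, together with (3.6), gives the first inequality in (3.4).

Lower bounds follow by reflection. Put

$$C^*=-C,\qquad S_i^*x=-S_i(-x),\qquad u^*=-u,\qquad\Big(\sum_jc_j\chi_{x_j}\Big)^*=\sum_jc_j\chi_{-x_j}.$$

The mappings $S_i^*$ satisfy (B1)–(B3), with common fixed point set $-K$. If $|X|=1$, then $X^*(\omega,t)=1-X(\omega,-t)$ almost everywhere, and $X^*[1-s]=-X[s]$ except for finitely many $s$. Hence $\{X_n^*\}$ satisfies (3.1) for the reflected data, with errors of the same size. Monotonicity of quantiles also gives

$$X_n[s]\ge-X_n^*[1-s']\quad\text{for }0<s<s'<1. \tag{3.9}$$

Applying the upper bounds to $X_n^*$ shows that $\sup_n|X_n[s]|\in L^q$ for every $s\in(0,1)$. Letting $s'\downarrow s$ gives the second inequality in (3.4). This proves (3).

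For $s>c$ we now know that $w_k\ge\overline x_s\in L^q$. As $k\to\infty$, the functions $w_k$ therefore decrease and converge strongly to some $z_c\in C$. This function satisfies (3.6), and

$$\overline x_s\le z_c\quad\text{for }s>c. \tag{3.10}$$

**Step 3.** *The function $z=z_c$ belongs to $K$.*

(a) We first show that $z\vee p\in K$ for every $p\in K$. Put

$$\psi(\tau)=\tau-\log(1+\tau),\qquad\rho_{ij}=\frac{1+\widehat S_iM_j}{1+\mathcal TM_j}.$$

Since $\sum_i\lambda_i\rho_{ij}=1$,

$$G_j:=\sum_i\lambda_i\psi(\widehat S_iM_j)-\psi(\mathcal TM_j)=\sum_i\lambda_i(\rho_{ij}-1-\log\rho_{ij}).$$

Every term of the last sum is nonnegative. The function $\psi$ is convex, nondecreasing and $1$-Lipschitz, and $M_j\le M_{j+1}\le\chi_u+\mathcal TM_j$. By Lemma 2.2(2),

$$\int G_j\,d\mu_p\le\int[\psi(M_j)-\psi(\mathcal TM_j)]\,d\mu_p\le\int\chi_u\,d\mu_p<\infty.$$

Fatou's lemma shows that $\liminf_jG_j<\infty$ almost everywhere for $\mu_p$.

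Fix $i$ and an integer $k\ge0$, and consider the set

$$E=\{(\omega,t):(S_iw_k)(\omega)\le t<z(\omega)\}.$$

On $E$ we have $t<w_l(\omega)$ for every integer $l\ge0$. Hence $M_j\to\infty$ there, and so $\mathcal TM_j\ge M_j-1\to\infty$. On the other hand, for all large $j$,

$$(\widehat S_iM_j)[k]=S_i(M_j[k])\le S_iw_k,$$

so $\widehat S_iM_j\le k$ on $E$. Thus $\rho_{ij}\to0$ and $G_j\to\infty$ on $E$, which forces $\mu_p(E)=0$.

The density of $\mu_p$ is positive on $\{t>p\}$, so $z\le p\vee S_iw_k$. By (B1),

$$p\le z\vee p\le S_i(w_k\vee p).$$

Now (2.1) and (B2) yield

$$\|S_i(w_k\vee p)-z\vee p\|^q\le\|(w_k-p)^+\|^q-\|(z-p)^+\|^q\longrightarrow0\quad(k\to\infty).$$

Since also $w_k\vee p\to z\vee p$, condition (B3) shows that $S_i$ fixes $z\vee p$. This holds for every $i$.

(b) We next show that $z\wedge p\in K$ for every $p\in K$. Fix $i$. By (3.5),

$$\lambda_i\widehat S_iM_j\le\mathcal TM_j\le1+M_{j+1}.$$

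Hence, for $k\ge1/\lambda_i$ and $j(1-c)>k$,

$$S_i(M_j[k])\le w_{\lambda_ik-1}.$$

For each large integer $k$, choose $j(k)$ so that $v_k=M_{j(k)}[k]$ satisfies $\|v_k-w_k\|\le1/k$. Put $a_k=w_{\lambda_ik-1}\wedge p$. Both $v_k\wedge p$ and $a_k$ converge strongly to $z\wedge p$. By (B1),

$$S_i(v_k\wedge p)\le a_k\le p.$$

Using (2.1) and (B2) again, we get

$$\|a_k-S_i(v_k\wedge p)\|^q\le\|p-v_k\wedge p\|^q-\|p-a_k\|^q\longrightarrow0.$$

By (B3), $S_i$ fixes $z\wedge p$.

Finally, apply (a) with $z\wedge p\in K$ in place of $p$. This gives $z=z\vee(z\wedge p)\in K$.

**Step 4.** *Identification of the limits.* For every $c\in(0,1)$ we have found $z_c\in K$ satisfying $(U_c)$ and (3.10). Apply this result to the reflected data at level $1-c$ and change sign. In view of (3.9), we obtain $y_c\in K$ satisfying $(L_c)$ and

$$y_c\le\underline x_s\quad\text{for }s<c. \tag{3.11}$$

Let $b<c$. Choosing $s\in(b,c)$ in (3.10) and (3.11) gives $y_c\le z_b$. Lemma 2.3(1) gives $z_c\le y_b$. Thus

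$$y_c\le z_b\quad\text{and}\quad z_c\le y_b\qquad(0<b<c<1).$$

By inserting an intermediate level, we see that both families are nonincreasing. The same inequalities show that their one-sided strong limits agree. Define

$$p_s^+=\lim_{c\uparrow s}z_c=\lim_{c\uparrow s}y_c,\qquad p_s^-=\lim_{c\downarrow s}z_c=\lim_{c\downarrow s}y_c .$$

These limits lie in the closed set $K$ and satisfy both $(U_s)$ and $(L_s)$. Hence they belong to $Q_s$.

If $v\in Q_s$ and $b<s<c$, then $z_c\le v\le y_b$ by Lemma 2.3(1). Therefore $p_s^-\le v\le p_s^+$. Inequality (3.3) follows from (3.10) and (3.11).

Finally, choose a strictly positive function $g$ in the dual of $L^q$. If $p_s^-\ne p_s^+$, then the monotone function $c\mapsto\int gz_c\,dm$ has a jump at $s$. This happens for at most countably many $s$. Assertions (1) and (2) are proved. $\square$

The theorem has the following consequences.

**Corollary 3.2.** *In Theorem 3.1, let $q=1$. Then $K$ contains a point nearest to $u$. If this point is unique, the medians $X_n[1/2]$ converge to it strongly and almost everywhere. In every case, for all but countably many $s\in(0,1)$, the sequence $X_n[s]$ converges in order to a point $p_s\in K$ with*

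$$\|p_s-u\|\le\frac{\max(s,1-s)}{\min(s,1-s)}\operatorname{dist}(u,K).$$

*If all $e_n$ vanish, then $\big\|\sup_n|X_n[1/2]-p|\big\|\le2\|u-p\|$ for every $p\in K$.*

*Proof.* Combine Theorem 3.1 with Lemma 2.3(2) and the bounds

$$\min(s,1-s)\|x-u\|\le\Phi_s(x)\le\max(s,1-s)\|x-u\|.\qquad\square$$

**Corollary 3.3.** *In Theorem 3.1, let $q>1$, let $C$ be convex, and let all $e_n$ vanish. Then the means $b_n=\int_0^1X_n[s]\,ds$ converge strongly and almost everywhere to $\int_0^1p_s^+\,ds\in K$. Moreover,*

$$\Big\|\sup_n|b_n-p|\Big\|\le\frac q{q-1}\|u-p\|\quad\forall p\in K. \tag{3.12}$$

*Proof.* By (B2) and the strict convexity of $L^q$, each $S_i$ fixes the segment between any two points of $K$. Hence $K$ is convex.

Since $\int_0^1s^{-1/q}\,ds=q/(q-1)$, Minkowski's inequality and (3.4) give

$$\Big\|\int_0^1\sup_n(X_n[s]-p)^\pm\,ds\Big\|\le\frac q{q-1}\|(u-p)^\pm\|.$$

Adding the $q$th powers of these two estimates proves (3.12).

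They also show that, for almost every $\omega$, the functions $s\mapsto X_n[s](\omega)$ have an integrable majorant. By Theorem 3.1 and Fubini's theorem, for almost every $\omega$ these functions converge for almost every $s$. Thus $b_n$ converges almost everywhere.

Dominated convergence and (3.4) also give $\int_0^1\|X_n[s]-p_s^+\|\,ds\to0$. The limit of $b_n$ is therefore the Bochner integral $\int_0^1p_s^+\,ds$, which lies in the closed convex set $K$. $\square$

For one positive linear contraction $S$ of $L^q$ and $\alpha_n=1/n$, we have $b_n=\frac1n\sum_{k<n}S^ku$. Indeed, the mean of a stack $\sum_jc_j\chi_{x_j}$ of mass one is $\sum_jc_jx_j$. Akcoglu's theorem [11] is thus the linear case of Corollary 3.3.

**Corollary 3.4.** *Let $F$ satisfy (A1)–(A4) in $L^2$, together with (A5) or (A6). Let $S:C\to C$ be order-preserving and nonspreading in the norm of $L^q$, with $K=\operatorname{Fix}(S)\cap EP(F)\ne\emptyset$. Fix $u\in C$, $r>0$, $\beta\in(0,1)$ and weights satisfying (3.2). Put $X_1=\chi_u$ and*

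$$X_n=\alpha_n\chi_u+(1-\alpha_n)\big[\beta\,\widehat SX_{n-1}+(1-\beta)\,\widehat{T_r}X_{n-1}\big].$$

*Then the following sequences converge strongly and almost everywhere:*

1. *$X_n[s]$, to a point of $K$, for all but countably many $s\in(0,1)$;*
2. *$\int_0^1X_n[s]\,ds$, to a point of $K$, if $q>1$;*
3. *$X_n[1/2]$, to the point of $K$ nearest to $u$, if $q=1$ and this point is unique.*

*Proof.* By Lemmas 2.1, 2.5 and 2.6, the pair $S,T_r$ satisfies (B1)–(B3) and has common fixed point set $K$. Apply Theorem 3.1 and Corollaries 3.2 and 3.3. $\square$

**Remark 3.5.** Each step of (3.1) uses only evaluations of the mappings and pointwise sorting. For one mapping, $\alpha_n=1/n$ and $e_n=0$, the method is the triangular array

$$x_{1,1}=u,\qquad x_{n+1,k}=(u\vee Sx_{n,k})\wedge Sx_{n,k-1}\quad(1\le k\le n+1),$$

with the conventions $Sx_{n,0}=+\infty$ and $Sx_{n,n+1}=-\infty$. Here $X_n[s]=x_{n,\lfloor sn\rfloor+1}$.

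For several mappings, the errors $e_n$ allow us to keep the stacks small. Replacing a stack $Y$ of mass one by $\frac1l\sum_{j=0}^{l-1}\chi_{Y[j/l]}=\lceil lY\rceil/l$ changes it by at most $1/l$. It therefore suffices to store $l_n$ functions at step $n$, where $l_n\alpha_n\to\infty$.

**Example 3.6.** *The usual iterations fail in $L^1$.* On $C=\{x\in L^1[0,1]:0\le x\le2\}$, consider Alspach's mapping [25]:

$$(Ax)(\omega)=\begin{cases}\min\{2x(2\omega),2\},&\omega\le1/2,\\ (2x(2\omega-1)-2)^+,&\omega>1/2.\end{cases}$$

It is an isometry that preserves order and the integral. Since $m\{0<Ax<2\}\le\frac12m\{0<x<2\}$, every fixed point takes only the values $0$ and $2$. Such a fixed point is invariant under the doubling map, which is ergodic. Hence $\operatorname{Fix}(A)$ consists of the two constants $0$ and $2$.

Let $Sx$ be the fixed point of the contraction $v\mapsto\frac12(x+Av)$ of $C$. Then $S$ preserves order and the integral, and $\operatorname{Fix}(S)=\{0,2\}$. It is nonspreading, because

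$$\|Sx-y\|+\|x-Sy\|\ge\|3(Sx-Sy)-(ASx-ASy)\|\ge2\|Sx-Sy\|.$$

Take $F=0$ and $x_1=u=1/2$. For any choice of weights, every iterate of (1.3) or (1.4) has integral $1/2$, and so stays at distance $1/2$ from $\operatorname{Fix}(S)$. By Corollary 3.2, the medians of (3.1) converge strongly and almost everywhere to the nearest fixed point $0$.

**Example 3.7.** *Exceptional levels occur, and the constants in (3.4) are optimal.* Take $\alpha_n=1/n$ and $e_n=0$.

First let $S$ exchange the two coordinates of $\mathbb R^2$ with the $\ell^1$ norm, and let $u=(1,0)$. The nearest fixed point is not unique, and $X_n[1/2]$ alternates between $(1,0)$ and $(0,0)$.

Next let $(Sx)(j)=x(j-1)$ on $\ell^q(\mathbb Z)$, let $u$ be the indicator of $\{1,\dots,L\}$, and let $p=0$. Then $X_j[s](j)=1$ for $1\le j<L/s$. Thus $\|\sup_nX_n[s]\|^q\ge L/s-1$, whereas $\|u\|^q=L$. Letting $L\to\infty$ shows that the constant $1/s$ cannot be lowered. Reflection gives the same conclusion for $1/(1-s)$.

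## References

[1] F. Kohsaka and W. Takahashi, "Fixed point theorems for a class of nonlinear mappings related to maximal monotone operators in Banach spaces," *Archiv der Mathematik*, vol. 91, pp. 166–177, 2008.

[2] T. Suzuki, "Fixed point theorems for a new nonlinear mapping similar to a nonspreading mapping," *Fixed Point Theory and Applications*, vol. 2014, article 47, 2014.

[3] F. Kohsaka, "Fixed points of metrically nonspreading mappings in Hadamard spaces," arXiv:1811.12698.

[4] B. Halpern, "Fixed points of nonexpanding maps," *Bulletin of the American Mathematical Society*, vol. 73, pp. 957–961, 1967.

[5] R. Wittmann, "Approximation of fixed points of nonexpansive mappings," *Archiv der Mathematik*, vol. 58, pp. 486–491, 1992.

[6] S. Takahashi and W. Takahashi, "Viscosity approximation methods for equilibrium problems and fixed point problems in Hilbert spaces," *Journal of Mathematical Analysis and Applications*, vol. 331, pp. 506–515, 2007.

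[7] S. Plubtieng and S. Chornphrom, "Strong convergence theorem for equilibrium problems and fixed points of a nonspreading mapping in Hilbert spaces," *Fixed Point Theory and Applications*, vol. 2010, 2010.

[8] M. G. Crandall and L. Tartar, "Some relations between nonexpansive and order preserving mappings," *Proceedings of the American Mathematical Society*, vol. 78, pp. 385–390, 1980.

[9] S. Reich, "Strong convergence theorems for resolvents of accretive operators in Banach spaces," *Journal of Mathematical Analysis and Applications*, vol. 75, pp. 287–292, 1980.

[10] N. Shioji and W. Takahashi, "Strong convergence of approximated sequences for nonexpansive mappings in Banach spaces," *Proceedings of the American Mathematical Society*, vol. 125, pp. 3641–3645, 1997.

[11] M. A. Akcoglu, "A pointwise ergodic theorem in $L_p$-spaces," *Canadian Journal of Mathematics*, vol. 27, pp. 1075–1082, 1975.

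[12] R. V. Chacon, "A class of linear transformations," *Proceedings of the American Mathematical Society*, vol. 15, pp. 560–564, 1964.

[13] U. Krengel, "An example concerning the nonlinear pointwise ergodic theorem," *Israel Journal of Mathematics*, vol. 58, pp. 193–197, 1987.

[14] M. Lin and R. Wittmann, "Pointwise ergodic theorems for certain order preserving mappings in $L^1$," in *Almost Everywhere Convergence II*, pp. 191–207, Academic Press, 1991.

[15] R. Wittmann, "Hopf's ergodic theorem for nonlinear operators," *Mathematische Annalen*, vol. 289, pp. 239–253, 1991.

[16] Y. Brenier, "Averaged multivalued solutions for scalar conservation laws," *SIAM Journal on Numerical Analysis*, vol. 21, pp. 1013–1037, 1984.

[17] Y. Brenier, "$L^2$ formulation of multidimensional scalar conservation laws," *Archive for Rational Mechanics and Analysis*, vol. 193, pp. 1–19, 2009.

[18] F. Bach, "Submodular functions: from discrete to continuous domains," *Mathematical Programming*, vol. 175, pp. 419–459, 2019.

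[19] A. M. Garsia, "A simple proof of E. Hopf's maximal ergodic theorem," *Journal of Mathematics and Mechanics*, vol. 14, pp. 381–382, 1965.

[20] D. Landers and L. Rogge, "Isotonic approximation in $L_s$," *Journal of Approximation Theory*, vol. 31, pp. 199–223, 1981.

[21] H.-K. Xu, "Viscosity approximation methods for nonexpansive mappings," *Journal of Mathematical Analysis and Applications*, vol. 298, pp. 279–291, 2004.

[22] E. Blum and W. Oettli, "From optimization and variational inequalities to equilibrium problems," *The Mathematics Student*, vol. 63, pp. 123–145, 1994.

[23] P. L. Combettes and S. A. Hirstoaga, "Equilibrium programming in Hilbert spaces," *Journal of Nonlinear and Convex Analysis*, vol. 6, pp. 117–136, 2005.

[24] Ph. Bénilan and M. G. Crandall, "Completely accretive operators," in *Semigroup Theory and Evolution Equations*, pp. 41–75, Marcel Dekker, 1991.

[25] D. E. Alspach, "A fixed point free nonexpansive map," *Proceedings of the American Mathematical Society*, vol. 82, pp. 423–424, 1981.
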